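# The Minimax Price of Reproducible Selection Among Many Models, and the Efficiency of Bagged Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagging the posterior (BayesBag) stabilizes model probabilities when several misspecified models fit almost equally well, but it weakens the ability to discard inferior models. We determine how much of this loss is unavoidable. We consider $K$ parameter-free models and i.i.d. data in the local asymptotic regime of Huggins and Miller. We take the worst case over the means and nonsingular covariances of the log-likelihood ratios, letting the sample size and then $K$ tend to infinity. Suppose the probabilities reported on two independent datasets must differ by at most $\rho$ in expected total variation. Suppose also that expected mass at most $\delta$ may fall on models that a weighted average of their competitors beats by more than $\Delta$ standard errors, where $\rho+\delta<1$. We show that the smallest $\Delta$ attainable by any rule is asymptotic to $(\log K)/\beta$, where $\beta=\sqrt2\,\Phi^{-1}\{\tfrac12+\tfrac{\rho}{2(1-\delta)}\}$. The smallest $\Delta$ attainable by BayesBag, even with a randomized bootstrap size, is asymptotically twice as large. In this sense BayesBag needs four times as much data as an optimal rule, which we construct. The lower bound holds at every sample size.

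## 1 Introduction

When two misspecified models explain the data about equally well, the posterior tends to commit to one of them, and an independent dataset may lead it to commit to the other (Yang and Zhu, 2018). BayesBag averages the posterior over bootstrap datasets of size $M$ drawn from the $N$ observations (Waddell et al., 2002; Douady et al., 2003; Bühlmann, 2014). Huggins and Miller (2023) derived its limiting distribution for a fixed number of models and showed that it becomes more stable as $M/N$ decreases.

Decreasing $M/N$ also leaves more mass on inferior models. Huggins and Miller suggest that such conservatism may be a necessary price of stability. This raises two questions: what is the price, and does BayesBag overpay? Their applications, feature selection and phylogenetics, involve very many models, so the dependence on the number of models $K$ matters. We answer both questions to first order as $K\to\infty$, in the setting of their multi-model theorem. Our contributions are:

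1. We prove a finite-sample lower bound on the instability of every rule that discards inferior models.
2. We compute the worst-case instability and accuracy of BayesBag for every distribution of the bootstrap size. It misses the lower bound by a factor of two, which is a factor of four in sample size.
3. We construct a rule that attains the lower bound, including its constant, uniformly over nonsingular covariance structures.

Section 2 summarizes the results and relates them to earlier work. Section 3 gives the formal statements, and Section 4 discusses their limitations. Proofs are in the Appendix.

## 2 Summary of results

### 2.1 Theory

Throughout, $\Phi$ is the standard normal distribution function, and

$$L=\log K,\qquad h(t)=2\Phi(t/\sqrt2)-1,\qquad \beta(\rho,\delta)=h^{-1}\Big(\frac{\rho}{1-\delta}\Big).$$

We measure instability by the expected total variation distance between the model probabilities obtained from two independent datasets. This equals one minus their expected overlapping mass. We measure accuracy by the expected mass placed on models whose effect size exceeds a threshold $\Delta$.

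Cap these two quantities at $\rho$ and $\delta$ in the worst case. As $N\to\infty$ and then $K\to\infty$, the best thresholds are as follows (Corollary 4).

| Class of rules | Smallest threshold $\Delta$, to first order |
|---|---|
| All rules | $L/\beta(\rho,\delta)$ |
| BayesBag, random bootstrap size | $2L/\beta(\rho,\delta)$ |
| BayesBag, deterministic bootstrap size | $2L/\beta(\rho,0)$ |

Effect sizes grow like $N^{1/2}$, so the squared ratio of two thresholds is a ratio of sample sizes. BayesBag therefore has efficiency $1/4$ with the best random bootstrap size, and at most $(1-\delta)^2/4$ with a deterministic one. The same table holds when inferiority is measured by excess Kullback–Leibler (KL) divergence.

The factor of two has a simple heuristic explanation. With $c=M/N$, bagging gives a model with effect size $x$ a weight of roughly $e^{-cx^2/2}$. To suppress $K$ inferior models, the log weight must fall by $L$ between $x=0$ and $x=\Delta$. Instability is governed by its steepest slope on this interval. That slope is $2L/\Delta$ for a parabola and only $L/\Delta$ for a line.

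### 2.2 Methodology

If $M/N\to c$, the worst-case limiting instability of BayesBag is

$$(1+o(1))\,\big\{2\Phi\big(\sqrt{c\log K}\big)-1\big\}\qquad\text{as }K\to\infty,$$

uniformly in $c>0$ (Theorem 2). Thus no fixed ratio $M/N$ is reproducible for all $K$: the worst-case overlap tends to zero. To first order, an overlap of 90% requires $M/N\approx0.016/\log K$.

The lost efficiency is recovered by changing what is bagged. One replaces the posterior with weights that decay exponentially in the estimated effect size (Theorem 3). For the KL criterion, this amounts to bagging a power posterior.

### 2.3 Related work

Huggins and Miller (2023) analyze fixed $K$ and give no lower bound over procedures. Their companion paper (Huggins and Miller, 2024) studies whether credible sets from independent datasets intersect. Soloff et al. (2024) and Adrian et al. (2024) study the stability of bagging when one observation is deleted. Sun and Melikechi (2026) prove featurewise limits on reproducible feature selection under error and power constraints. Choi et al. (2026) stabilize ties using exponential scores averaged over a normal posterior. Their scores resemble our rule for the KL criterion, but their guarantees concern consistency and ties for fixed $K$.

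Our measure of instability is the total variation indistinguishability of Kalavasis et al. (2023), a close relative of replicability (Impagliazzo et al., 2022). The order of the sample size for replicable selection is essentially known. For accuracy $\alpha$, Bun et al. (2023) and Hopkins et al. (2025) establish the order $\log^2K/(\alpha^2\rho^2)$ up to logarithmic factors, with correlated candidates in the lower bound. Feldman et al. (2026) prove a lower bound of order $\log^2K/\{\alpha^2\rho\log(1/\rho)\}$ for independent Bernoulli candidates. These results do not identify the leading constant, so they cannot distinguish BayesBag from an optimal rule. We obtain the constant and its exact dependence on $\rho$ and $\delta$, using independent Gaussian candidates.

Several of our tools are borrowed. Exponential weighting is the mechanism of McSherry and Talwar (2007), and weighting by the distance to a decision region resembles the inverse sensitivity mechanism (Asi and Duchi, 2020). Power posteriors are studied by Miller and Dunson (2019), and the geometry of bootstrap probabilities by Efron and Tibshirani (1998). Our lower bound combines a fingerprinting argument in the style of Steinke and Ullman (2017) with the constant selection bias produced by an exponential prior (Efron, 2011). The pigeonhole step in Lemma A.2 is modeled on correlation rounding (Raghavendra and Tan, 2012).

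## 3 Theory and methodology

### 3.1 Asymptotic analysis

**Problems.** Let $K\ge3$. A *problem* specifies, for each $N$, a distribution $P_N$ and candidate densities $p_{N,1},\dots,p_{N,K}$. The dataset $X=(X_1,\dots,X_N)$ is i.i.d. from $P_N$. Put $Y_i=(\log p_{N,k}(X_i))_{k\le K}$ and $R_i=(Y_{i,k}-Y_{i,K})_{k<K}$. We assume that, as $N\to\infty$,

1. $N^{1/2}\,\mathbb E R_1$ converges;
2. $\operatorname{Cov}(R_1)$ converges to a positive definite matrix;
3. $\limsup\mathbb E|R_1|^6<\infty$.

These are the moment conditions of Huggins and Miller's multi-model theorem, imposed only on the log-likelihood ratios and with $P_N$ allowed to vary.

For $a\in\mathbb R^K$ with entries summing to zero, define

$$m(a)=\lim N^{1/2}\,\mathbb E(a^\top Y_1),\qquad s(a)^2=\lim\operatorname{Var}(a^\top Y_1).$$

We use two measures of the inferiority of model $k$:

$$\eta_k=\max_w\frac{m(w-e_k)_+}{s(w-e_k)},\qquad \kappa_k=\max_l\frac{m(e_l-e_k)}{\sigma},\quad\text{where }\sigma=\max_{j\ne l}\frac{s(e_j-e_l)}{\sqrt2}.\tag{1}$$

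Here $e_k$ is a coordinate vector, and $w$ ranges over probability vectors with $w_k=0$.

The *effect size* $\eta_k$ is the largest number of standard errors by which a weighted average of the competing log-likelihoods beats model $k$. With two models, the same formula assigns to the worse one the absolute effect size $|\eta_\infty|$ of Huggins and Miller. The quantity $\kappa_k$ is the excess KL divergence of model $k$ in units of $\sigma N^{-1/2}$. We write $\ell_k$ for either loss.

**Rules.** A *rule* $Q$ uses the data and the candidate densities to produce a probability vector $Q(X)$ on the models. With $X'$ an independent copy of $X$, define

$$\operatorname{Inst}(Q)=\sup\ \limsup_{N\to\infty}\ \mathbb E\,d_{\rm TV}\{Q(X),Q(X')\},$$

$$\operatorname{Err}(Q,\Delta)=\sup\ \limsup_{N\to\infty}\ \mathbb E\sum_{k:\,\ell_k>\Delta}Q_k(X).$$

Both suprema are over all problems with $K$ models.

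**A lower bound for every rule.** The hard problems are elementary. For $\mu\in\mathbb R^K$, let

$$P_N=\mathcal N(N^{-1/2}\mu,I_K),\qquad p_{N,k}=\mathcal N(e_k,I_K).\tag{2}$$

Here $m(a)=a^\top\mu$, $s(a)=|a|$ and $\sigma=1$. Hence $\kappa_k=\max_l\mu_l-\mu_k\ge\eta_k$.

**Theorem 1.** *For each $B>0$ there are constants $C$ and $K_0$ with the following property. For every $K\ge K_0$ and $b\in(0,B]$, there is a distribution $\Pi$ on $\mathbb R^K$ such that, for every $N\ge1$ and every rule $Q$,*

$$\mathbb E\,d_{\rm TV}\{Q(X),Q(X')\}\ \ge\ \big(1-\delta_Q-CL^{-1/2}\big)\,h(b),$$

*where*

$$\delta_Q=\mathbb E\sum_kQ_k(X)\,\mathbf 1\{\eta_k>(1-CL^{-1/2})L/b\}.$$

*The expectations are over $\mu\sim\Pi$ and conditionally independent datasets $X,X'$ from (2). The same holds with $\kappa_k$ in place of $\eta_k$.*

The inequality is linear in its two expectations, so it can be averaged over a random seed shared by the two runs. It therefore also bounds the disagreement probability of replicable algorithms.

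**The bagged posterior.** Fix a prior $Q^0$ that gives positive mass to every model. For a distribution $\nu$ on $(0,\infty)$, let $Q^\nu$ be the bagged posterior with bootstrap size $\lceil cN\rceil$, averaged over $c\sim\nu$. A point mass $\nu$ gives ordinary BayesBag.

**Theorem 2.** *There is a sequence $\varepsilon_K\to0$ such that the following hold for every $\nu$, every $\Delta>0$ and either loss.*

1. *With $I_\nu=\int h(\sqrt{2cL})\,\nu(dc)$,*
$$(1-\varepsilon_K)I_\nu\le\operatorname{Inst}(Q^\nu)\le(1+\varepsilon_K)I_\nu.$$
2. *The mass on inferior models satisfies*
$$\operatorname{Err}(Q^\nu,\Delta)\ge(1-\varepsilon_K)\,\nu\{c:c\Delta^2\le2(1-\varepsilon_K)L\},$$
$$\operatorname{Err}(Q^\nu,\Delta)\le\varepsilon_K+\nu\{c:\Delta^2<2(1+\varepsilon_K)(1+1/c)L\}.$$

Both lower bounds are witnessed by problems of the form (2).

### 3.2 An optimal rule

For $t>0$, define $Q^{\dagger,t}$ as follows.

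1. Set $n=\lceil\sqrt L\,\rceil$, and draw a bootstrap dataset of size $M=\lceil N/(n-1)\rceil$. Let $\bar Y^*$ be its mean log-likelihood vector.
2. Compute $\hat\ell_k$ from (1). In doing so, replace $m(a)$ by $N^{1/2}a^\top\bar Y^*$ and $s(a)$ by the sample standard deviation of $a^\top Y_1,\dots,a^\top Y_N$.
3. Form the probability vector proportional to $(e^{-t\hat\ell_k})_{k\le K}$, and average it over the bootstrap distribution.

If the sample covariance of the $R_i$ is singular, report $Q^0$. For the loss $\kappa_k$, step 3 bags the power posterior with uniform prior and exponent $tN^{1/2}/(M\hat\sigma)$.

**Theorem 3.** *For each $B>0$ there is a sequence $\varepsilon_K\to0$ such that, for all $t\in(0,B]$ and either loss,*

$$\operatorname{Inst}(Q^{\dagger,t})\le h(t)+tL^{-1/4},\qquad \operatorname{Err}\big(Q^{\dagger,t},(1+\varepsilon_K)L/t\big)\le\varepsilon_K.$$

For a class of rules, consider the infimum of all $\Delta$ for which some member has $\operatorname{Inst}(Q)\le\rho$ and $\operatorname{Err}(Q,\Delta)\le\delta$. Denote it by $\Delta_{\rm all}$ for all rules, by $\Delta_{\rm bag}$ for the rules $Q^\nu$, and by $\Delta_{\rm det}$ for those $Q^\nu$ with $\nu$ a point mass.

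**Corollary 4.** *Fix $\delta\in(0,1)$ and $0<\rho_0<1-\delta$. For either loss, as $K\to\infty$, uniformly in $\rho\in(0,\rho_0]$,*

$$\Delta_{\rm all}\sim\frac{\log K}{\beta(\rho,\delta)},\qquad \Delta_{\rm bag}\sim\frac{2\log K}{\beta(\rho,\delta)},\qquad \Delta_{\rm det}\sim\frac{2\log K}{\beta(\rho,0)}.$$

*The first is attained by mixing a rule $Q^{\dagger,t}$ with the prior, which receives weight $\delta-o(1)$.*

Huggins and Miller recommend $M=o(N)$, which corresponds to the endpoint $\rho\to0$. The uniformity in Corollary 4 shows that the factor of two persists as this endpoint is approached.

## 4 Discussion

Conservatism is indeed a necessary price of reproducibility. A rule that ignores reproducibility, such as reporting the model with the highest likelihood, needs a threshold of order at most $\sqrt{\log K}$. Under the constraints of Corollary 4, every rule needs a threshold of order $\log K$. BayesBag achieves this order, and in the worst case it can be improved by exactly a factor of four in sample size.

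The results have four limitations. First, apart from Theorem 1, they let $N\to\infty$ before $K\to\infty$, and they concern models without free parameters. Second, they compare worst cases, so the gain on a particular problem may differ. Third, the error terms decay slowly in $K$, and we have not assessed the new rule empirically.

Finally, one could define $\eta_k$ using single competitors instead of weighted averages. That loss is at most $\eta_k$ in general and equals $\kappa_k/\sqrt2$ in (2). Our results therefore place its optimal threshold between $1/\sqrt2$ and $1$ times $(\log K)/\beta(\rho,\delta)$, to first order. We have not determined this constant.

## Appendix A: Proofs

Throughout, $\xi,\xi',Z$ are independent standard normal vectors with law $\gamma$. The function $h$ is odd and increasing. On $[0,\infty)$ it is concave, so that

$$h(t)\le t,\qquad h(\lambda t)\ge\lambda h(t)\quad(t\ge0,\ 0\le\lambda\le1).\tag{3}$$

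In particular, $t\le Bh(t)/h(B)$ on $[0,B]$. Direct calculation gives

$$\mathbb E\{2\Phi(\zeta)-1\}=h(t)\quad\text{for }\zeta\sim\mathcal N(t,1),\qquad d_{\rm TV}\{\mathcal N(a,I)\otimes\gamma,\ \gamma\otimes\mathcal N(a,I)\}=h(|a|).\tag{4}$$

### A.1 Proof of Theorem 1

Since $\kappa_k\ge\eta_k$ in (2), it suffices to treat $\eta_k$. We take $K$ large in terms of $B$ only.

Put $a=b/L$. Under $\Pi$, let the $\mu_k$ be independent, with density $p(x)$ proportional to $e^{-bx}$ for $x\ge0$ and to $e^{ax}$ for $x<0$. Then $\Pr(\mu_k>x)=e^{-bx}/(L+1)$ for $x\ge0$.

Write $W=N^{1/2}\bar X=\mu+\xi$ and $W'=N^{1/2}\bar X'=\mu+\xi'$. Given $X$, draw $\hat k$ from $Q(X)$.

*Step 1: a test of instability.* We have

$$d_{\rm TV}\{Q(X),Q(X')\}\ge\tfrac12\sum_k\{Q_k(X)-Q_k(X')\}\operatorname{sign}(W_k-W_k').$$

Taking expectations and exchanging $X$ with $X'$ gives

$$\mathbb E\,d_{\rm TV}\{Q(X),Q(X')\}\ge\mathbb E\sum_kQ_k(X)\operatorname{sign}(W_k-W_k').\tag{5}$$

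The statistic $W$ is sufficient and $\Pi$ is a product measure, so the law of $\xi_k$ given $X$ depends only on $W_k$. The right side of (5) therefore equals $\mathbb E\,\psi(W_{\hat k})$, where

$$\psi(w)=\mathbb E\{2\Phi(\xi_1)-1\mid W_1=w\}.$$

*Step 2: bounds on $\psi$.* Given $W_1=w$, the density of $\xi_1$ is proportional to $e^{-z^2/2}p(w-z)$. The function $z\mapsto e^{az}p(w-z)$ is nondecreasing, so this law stochastically dominates $\mathcal N(-a,1)$. By (3) and (4),

$$\psi(w)\ge-h(a)\ge-b/L\qquad\text{for all }w.\tag{6}$$

The same conditional law is $\mathcal N(b,1)$ reweighted by $r(z)=\exp\{-(a+b)(z-w)_+\}\le1$. Let $\zeta\sim\mathcal N(b,1)$ and $w\ge\sqrt L\ge2B$. Using $(x-u)_+\le x^2/(4u)$ for $u>0$,

$$1-\mathbb E\,r(\zeta)\le2b\,\mathbb E(\zeta-w)_+\le\frac{2b}{4(w-b)}\le\frac b{\sqrt L}.$$

Hence $\mathbb E[\{2\Phi(\zeta)-1\}r(\zeta)]\ge h(b)-b/\sqrt L$, which is positive for large $K$. Dividing by $\mathbb E\,r(\zeta)\le1$ gives

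$$\psi(w)\ge h(b)-b/\sqrt L>0\qquad\text{for }w\ge\sqrt L.\tag{7}$$

*Step 3: accuracy forces $W_{\hat k}\ge\sqrt L$.* Let $x_1=(L-3\log L)/b$ and $J=\{l:\mu_l>x_1\}$. The count $|J|$ is binomial with mean $L^3/(L+1)\ge L^2/2$. By Chebyshev's inequality, $|J|\ge L$ with probability at least $1-8/L^2$.

On this event, consider any $k$ with $\mu_k\le3\sqrt L$. For large $K$ we have $x_1>3\sqrt L$, so $k\notin J$. Taking $w$ uniform on $J$ in (1) gives

$$\eta_k\ge\frac{x_1-3\sqrt L}{\sqrt{1+1/L}}>(1-CL^{-1/2})\frac Lb$$

for a sufficiently large $C=C(B)$. Thus $\Pr(\mu_{\hat k}\le3\sqrt L)\le\delta_Q+8/L^2$. Also, $\Pr(\min_k\xi_k<-2\sqrt L)\le Ke^{-2L}=1/K$. Therefore

$$\Pr(W_{\hat k}\ge\sqrt L)\ge1-\delta_Q-8/L^2-1/K.$$

Combining this with (6) and (7),

$$\mathbb E\,\psi(W_{\hat k})\ge(1-\delta_Q-8/L^2-1/K)\,h(b)-b/\sqrt L-b/L.$$

The theorem follows from $b\le Bh(b)/h(B)$, provided $C$ is large enough. ∎

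### A.2 The Gaussian limit

Fix a problem. Write the limiting covariance of $R_1$ as $VV^\top$ with $V$ invertible, and let $\theta=V^{-1}\lim N^{1/2}\,\mathbb ER_1$. Let $v_1,\dots,v_{K-1}$ be the rows of $V$, and let $v_K=0$. Then

$$m(a)=\Big\langle\sum_ka_kv_k,\theta\Big\rangle,\qquad s(a)=\Big|\sum_ka_kv_k\Big|.$$

The convex cones

$$C_k=\{y\in\mathbb R^{K-1}:\langle v_k,y\rangle\ge\langle v_l,y\rangle\text{ for all }l\}$$

have nonempty interiors and partition the space up to a null set.

We regard the losses as functions $\ell_k(\theta)$. The polar cone of $C_k$ is generated by the vectors $v_l-v_k$, so $\eta_k(\theta)=\operatorname{dist}(\theta,C_k)$. By Jung's theorem, a finite Euclidean set of diameter $\sqrt2\sigma$ lies in a ball of radius $\sigma$. Let $v_0$ be the center of such a ball for $v_1,\dots,v_K$. Both losses have the following properties.

- **(a)** $\ell_k\ge0$, and $\ell_k=0$ on $C_k$.
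- **(b)** After subtracting a function common to all $k$, each $\ell_k$ is 1-Lipschitz.
- **(c)** For each $\theta$ there are vectors $u_0,\dots,u_K$ of norm at most one such that $\ell_k(\theta)\le\ell_k(\theta+e)+\langle u_k-u_0,e\rangle$ for all $k$ and $e$.

For $\eta_k$, (b) is immediate, and (c) holds with $u_0=0$ and $-u_k$ a subgradient of the distance function at $\theta$. For $\kappa_k$, put $u_k=(v_k-v_0)/\sigma$, so that $\kappa_k(y)=\max_l\langle u_l,y\rangle-\langle u_k,y\rangle$. This gives (b), and it gives (c) with $u_0=u_l$ for a model $l$ that is best at $\theta$.

With $\lambda_K=\sqrt{2L}+2L^{1/4}$, a union bound yields

$$\Pr\Big\{\max_k\langle u_k-u_0,Z\rangle>\lambda_K\Big\}\le2e^{-\sqrt L/2}.\tag{8}$$

**Lemma A.1.** *Let $Q$ be $Q^\nu$ or $Q^{\dagger,t}$. As $N\to\infty$, the pair $(Q(X),Q(X'))$ converges in distribution to $(F(\theta+\xi),F(\theta+\xi'))$. For $Q^\nu$,*

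$$F_k(y)=\int\Pr(y+c^{-1/2}Z\in C_k)\,\nu(dc).$$

*For $Q^{\dagger,t}$,*

$$F(y)=\mathbb E\,G(y+\sqrt{n-1}\,Z),\qquad G_k(y)=\frac{e^{-t\ell_k(y)}}{\sum_le^{-t\ell_l(y)}}.$$

*Proof.* We use the central limit theorem for bootstrapped triangular arrays proved in the appendix of Huggins and Miller (2023). Under assumptions 1–3, it gives two statements. First, $W_N=V^{-1}N^{1/2}\bar R$ converges in distribution to $\theta+\xi$. Second, if $M/N\to c\in(0,\infty)$, the conditional law of $V^{-1}M^{1/2}(\bar R^*-\bar R)$ given $X$ converges weakly to $\gamma$ in probability.

Put $y^*=V^{-1}N^{1/2}\bar R^*$. The posterior given the bootstrap dataset is proportional to $Q^0_k\exp(MN^{-1/2}\langle v_k,y^*\rangle)$. As a function of $y^*$, it converges to $(\mathbf 1_{C_k})_k$, locally uniformly away from the boundaries of the cones. The weights defining $Q^{\dagger,t}$ converge locally uniformly to $G$ in probability, because the sample covariance is consistent and (1) is continuous at positive definite covariances.

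Pass to subsequences along which these convergences in probability hold almost surely. The extended continuous mapping theorem shows that the bootstrap average converges to $F$, uniformly over values of $W_N$ in compact sets. Since $W_N$ is tight, $Q(X)-F(W_N)\to0$ in probability. Dominated convergence handles the average over $\nu$. Finally, $F$ is continuous. ∎

All the quantities involved are bounded, so it suffices to prove Theorems 2 and 3 for the limits $F$.

### A.3 A sharp bound on instability

The next lemma converts a bound on Fisher information into a total variation bound with the sharp function $h$, whatever the dimension.

**Lemma A.2.** *Let $G$ be a Lipschitz map from $\mathbb R^d$ to probability vectors with positive entries. Suppose that $\sum_k|\nabla G_k|^2/G_k\le b^2$ almost everywhere. For an integer $n\ge1$, put $F(y)=\mathbb E\,G(y+\sqrt{n-1}\,Z)$. Then, for every $\theta$,*

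$$\mathbb E\,d_{\rm TV}\{F(\theta+\xi),F(\theta+\xi')\}\le h(b)+b/\sqrt n.$$

*Proof.* For $0\le j\le n$, let $H^j(y)=\mathbb E\,G(y+\sqrt{n-j}\,Z)$, and let $S_j\sim\mathcal N(\theta,jI)$ be independent of $\xi,\xi'$. Define

$$J_j=\mathbb E\sum_k\frac{|\nabla H^j_k(S_j)|^2}{H^j_k(S_j)}.$$

For $j<n$ and each pair $(y,k)$, the function $f(z)=H_k^{j+1}(y+z)/H^j_k(y)$ is the density, relative to $\gamma$, of a probability measure $\pi$. Put

$$a=\int\nabla\log f\,d\pi=\frac{\nabla H^j_k(y)}{H^j_k(y)},\qquad D=\int|\nabla\log f-a|^2\,d\pi.$$

Let $\mathbb E_j$ denote expectation when $y=S_j$ and $k$ is drawn from $H^j(y)$. The variance decomposition gives

$$\mathbb E_j|a|^2=J_j,\qquad \mathbb E_jD=J_{j+1}-J_j.$$

Thus $0\le J_0\le\dots\le J_n\le b^2$, and we may fix $j<n$ with $J_{j+1}-J_j\le b^2/n$.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that

$$\mathrm{KL}\{\pi\,\|\,\mathcal N(a,I)\}\le\tfrac12\int\Big|\nabla\log\frac{d\pi}{d\mathcal N(a,I)}\Big|^2d\pi,$$

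and the right side equals $D/2$. Pinsker's inequality then gives $d_{\rm TV}\{\pi,\mathcal N(a,I)\}\le\sqrt D/2$. By (4) and the triangle inequality,

$$d_{\rm TV}(\pi\otimes\gamma,\ \gamma\otimes\pi)\le h(|a|)+\sqrt D.$$

Now $F(\theta+z)=\mathbb E\,H^{j+1}(S_j+z)$ for every $z$. Using the convexity of total variation and then Jensen's inequality,

$$\begin{aligned}\mathbb E\,d_{\rm TV}\{F(\theta+\xi),F(\theta+\xi')\}&\le\mathbb E\,d_{\rm TV}\{H^{j+1}(S_j+\xi),H^{j+1}(S_j+\xi')\}\\&=\mathbb E_j\,d_{\rm TV}(\pi\otimes\gamma,\ \gamma\otimes\pi)\\&\le h(\sqrt{J_j})+\sqrt{J_{j+1}-J_j}\ \le\ h(b)+b/\sqrt n.\qquad∎\end{aligned}$$

### A.4 Proof of Theorem 2

Every $o(1)$ term below depends only on $K$. We use the standard fact that the maximum of $K$ independent standard normals, divided by $\sqrt{2\log K}$, tends to one in probability.

*Upper bound in part 1.* By convexity of total variation, it suffices to treat a single $c$. Put $b=\sqrt{2cL}$. If $b>L^{1/10}$, then $h(b)=1-o(1)$ and the bound is trivial. So assume $b\le L^{1/10}$, which implies $c\le L^{-4/5}$. Let

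$$n=\lceil c^{-2/3}\rceil,\qquad\tau=1/c-(n-1)\ge(1-c^{1/3})/c,\qquad G_k(y)=\Pr(y+\sqrt\tau Z\in C_k).$$

The limit $F$ in Lemma A.1 is then $\mathbb E\,G(y+\sqrt{n-1}\,Z)$.

Let $g_k=\mathbb E(Z\mid y+\sqrt\tau Z\in C_k)$, so that $\nabla G_k=G_kg_k/\sqrt\tau$. Jensen's inequality gives $e^{|g_k|^2}\le\mathbb E\,e^{\langle g_k,Z\rangle}/G_k$, that is, $|g_k|^2\le2\log(1/G_k)$. Consequently,

$$\sum_k\frac{|\nabla G_k|^2}{G_k}\le\frac2\tau\sum_kG_k\log\frac1{G_k}\le\frac{2L}\tau\le\frac{b^2}{1-c^{1/3}}.$$

By Lemma A.2 and (3), the instability is at most $\{h(b)+bc^{1/3}\}/\sqrt{1-c^{1/3}}$. Since $b\le L^{1/10}h(b)/h(1)$ and $c^{1/3}\le L^{-4/15}$, this is $(1+o(1))h(b)$.

*Lower bound in part 1.* In problem (2), given $c$, the limit of BayesBag is the conditional law, given $\xi$, of

$$\hat k=\arg\max_k\big(\mu_k+\sqrt{1+1/c}\;U_k\big),\qquad U_k=\frac{\sqrt c\,\xi_k+Z_k}{\sqrt{1+c}}.\tag{9}$$

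The $U_k$ are independent standard normals. Take $\mu=0$, and put $U^+=\max_kU_k$. The symmetry argument for (5) bounds the limiting instability below by $\int\mathbb E\operatorname{sign}(\xi_{\hat k}-\xi'_{\hat k})\,\nu(dc)$.

Given $U$, the difference $\xi_{\hat k}-\xi'_{\hat k}$ is normal with mean $U^+\sqrt{c/(1+c)}$ and variance $(2+c)/(1+c)$. Hence

$$\mathbb E\operatorname{sign}(\xi_{\hat k}-\xi'_{\hat k})=\mathbb E\,h(\alpha U^+),\qquad\alpha=\sqrt{c/(1+c/2)}.$$

The negative part of $h(\alpha U^+)$ has expectation at most $2^{1-K}\,\mathbb E\,h(\alpha|U_1|)\le2^{1-K}h(\alpha)$. With probability $1-o(1)$, we have $U^+\ge(1-o(1))\sqrt{2L}$. So (3) gives $\mathbb E\,h(\alpha U^+)\ge(1-o(1))h(\alpha\sqrt{2L})$.

If $c\le L^{-1/2}$, then $\alpha\ge(1-o(1))\sqrt c$. If $c>L^{-1/2}$, then $h(\alpha\sqrt{2L})=1-o(1)$. In both cases $\mathbb E\,h(\alpha U^+)\ge(1-o(1))h(\sqrt{2cL})$. Integrating over $\nu$ completes part 1.

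*Upper bound in part 2.* Given $c$, the selected model $\hat k$ satisfies $\theta+e\in C_{\hat k}$, where $e=\xi+c^{-1/2}Z\sim\mathcal N(0,(1+1/c)I)$. By (a), (c) and (8), $\ell_{\hat k}(\theta)\le\lambda_K\sqrt{1+1/c}$ with probability at least $1-2e^{-\sqrt L/2}$. Since $\lambda_K^2=(2+o(1))L$, the bound follows.

*Lower bound in part 2.* In (2), let $q=\lceil L\rceil$ and $x=(1+1/L)\Delta$. Take $\mu_k=x$ for $k\le q$ and $\mu_k=0$ otherwise. For $k>q$, uniform weights on the first $q$ models give

$$\kappa_k\ge\eta_k\ge x/\sqrt{1+1/q}>\Delta.$$

By (9), we have $\hat k>q$ whenever $\max_{k>q}U_k-\max_{k\le q}U_k>\sqrt c\,x$. The left side, divided by $\sqrt{2L}$, tends to one in probability, and its law depends only on $K$. Thus, if $\varepsilon_K\to0$ slowly enough, $\Pr(\hat k>q)\ge1-\varepsilon_K$ for every $c$ with $c\Delta^2\le2(1-\varepsilon_K)L$. ∎

### A.5 Proof of Theorem 3

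Let $G$ be as in Lemma A.1. By (b), we can write $G_k\propto e^{-tf_k}$ with each $f_k$ 1-Lipschitz. Therefore

$$\sum_k\frac{|\nabla G_k|^2}{G_k}=t^2\sum_kG_k\Big|\nabla f_k-\sum_lG_l\nabla f_l\Big|^2\le t^2.$$

Lemma A.2 with $n\ge\sqrt L$ gives the bound on instability.

For accuracy, the selected model $\hat k$ is drawn from $G(\theta+e)$, where $e\sim\mathcal N(0,nI)$. By (a), the denominator of $G$ is at least one. Hence

$$\Pr\{\ell_{\hat k}(\theta+e)>(L+\log L)/t\}\le Ke^{-L-\log L}=1/L.$$

By (c) and (8), with probability at least $1-1/L-2e^{-\sqrt L/2}$,

$$\ell_{\hat k}(\theta)\le\frac{L+\log L}t+\sqrt n\,\lambda_K.$$

Since $\sqrt n\,\lambda_K=O(L^{3/4})$ and $t\le B$, the right side is $(1+o(1))L/t$. ∎

### A.6 Proof of Corollary 4

Write $\beta=\beta(\rho,\delta)$ and $B=\beta(\rho_0,\delta)+1$. Let $\varepsilon=\varepsilon_K\to0$ be large enough for Theorems 2 and 3. We repeatedly use that $h^{-1}\{(1+o(1))x\}=(1+o(1))h^{-1}(x)$, uniformly for $x>0$ bounded away from one.

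*All rules.* Suppose $\operatorname{Inst}(Q)\le\rho$ and $\operatorname{Err}(Q,\Delta)\le\delta$. Choose $b=(1+o(1))\beta\le B$ with $(1-\delta-CL^{-1/2})h(b)>\rho$. The distribution $\Pi$ in Theorem 1 does not depend on $N$, and the quantities averaged over it are bounded. The reverse Fatou lemma therefore shows that the limit superior of the left side in Theorem 1 is at most $\rho$. If $\Delta\le(1-CL^{-1/2})L/b$, it also shows that $\limsup_N\delta_Q\le\delta$. This contradicts Theorem 1, so $\Delta\ge(1-o(1))L/\beta$.

Conversely, take $Q=(1-\delta+\varepsilon)Q^{\dagger,t}+(\delta-\varepsilon)Q^0$, where $t$ solves

$$(1-\delta+\varepsilon)\{h(t)+tL^{-1/4}\}=\rho.$$

Then $t=(1+o(1))\beta$. Theorem 3 gives $\operatorname{Inst}(Q)\le\rho$ and $\operatorname{Err}(Q,(1+\varepsilon)L/t)\le\delta$.

*BayesBag, lower bounds.* Suppose $Q^\nu$ meets both constraints, and put $c_0=2(1-\varepsilon)L/\Delta^2$. Part 2 of Theorem 2 gives $\nu(c>c_0)\ge1-\delta/(1-\varepsilon)$. Part 1 then gives

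$$\rho\ge(1-\varepsilon-\delta)\,h\big(2L\sqrt{1-\varepsilon}/\Delta\big),$$

so $\Delta\ge(2-o(1))L/\beta$. If $\nu$ is a point mass, then $\nu(c>c_0)=1$. The factor $1-\varepsilon-\delta$ improves to $1-\varepsilon$, and $\Delta\ge(2-o(1))L/\beta(\rho,0)$.

*BayesBag, upper bounds.* For a point mass, choose $c$ with $(1+\varepsilon)h(\sqrt{2cL})=\rho$. Then $c\sim\beta(\rho,0)^2/(2L)$. By Theorem 2, both constraints hold for large $K$ with

$$\Delta=\sqrt{2(1+\varepsilon)(1+1/c)L}\sim2L/\beta(\rho,0).$$

For a random size, put mass $\delta-\varepsilon$ on a value $c_2$ so small that $h(\sqrt{2c_2L})\le\varepsilon\rho$. Put the remaining mass on the solution $c_1$ of

$$(1+\varepsilon)\big\{(1-\delta+\varepsilon)h(\sqrt{2c_1L})+\varepsilon\rho\big\}=\rho.$$

Then $c_1\sim\beta^2/(2L)$. By Theorem 2, both constraints hold with $\Delta=\sqrt{2(1+\varepsilon)(1+1/c_1)L}\sim2L/\beta$.

Finally, $h^{-1}$ is convex on $[0,1)$ and vanishes at zero, so $\beta(\rho,0)\le(1-\delta)\beta(\rho,\delta)$. This gives the efficiency bound $(1-\delta)^2/4$ stated in Section 2.1. ∎
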